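# How much memory does it take to keep a chance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent graph game, a strategy is *positive* if it wins with non-zero probability against every strategy of the opponent. Cristau, David, and Horn showed that two memory states are enough for this in finite safety games, provided the memory is hidden and randomised.

We find the exact bound for every non-trivial Muller condition $\mathcal F$. On a finite arena, whenever some finite-memory strategy is positive, so is one with $r_{\mathcal F}+1$ states, where $r_{\mathcal F}$ is Horn's bound for turn-based games, and no smaller number works for all arenas. For parity and Rabin conditions, this gives two states. The finite-memory proviso can be dropped exactly when $\mathcal F$ is closed under subsets. Two states then suffice even on countable arenas, if the player has finitely many actions at each vertex. Finally, in a finite Rabin game, if a finite-memory strategy strictly exceeds a given winning probability against every opponent, then three states suffice, and three may be necessary.

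> *"It's a poor sort of memory that only works backwards."*
>
> Lewis Carroll, *Through the Looking-Glass*

## 1 Introduction

Concurrent games model a controller (Eve) and an environment (Adam) that act simultaneously. Their actions move a token on a graph, and the resulting infinite path determines the winner. A modest aim for Eve is to keep a chance: whatever Adam does, she should win with positive probability. Even for safety conditions, this may take infinite memory if the memory evolves deterministically [dAHK98].

The picture changes with *general* strategies, whose memory is randomised and hidden from Adam. Cristau, David, and Horn proved that, in every finite concurrent safety game, Eve has a positive general strategy with two memory states from her positive region [CDH10]. Main and Randour later classified the ways of randomising a finite memory [MR22]. Recently, Asadi, Brice, and Henzinger showed that, in finite safety games, one hidden coin per vertex lets Eve strictly exceed any winning probability that she can exceed at all [ABH26]. For parity conditions, Chatterjee analysed finite-memory strategies, but with deterministic updates and for almost-sure and limit-sure winning [Cha11].

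Our main result (Theorem 10) extends the two-state theorem to all Muller conditions. On a finite arena, a single strategy with $r_{\mathcal F}+1$ states is positive from every vertex where some finite-memory general strategy is. Here $r_{\mathcal F}$ is the memory needed to win turn-based games almost surely [Hor09]. The bound is tight for every non-trivial condition, so keeping a chance in a concurrent game costs exactly one more state. In particular, the bound of two holds for all parity and Rabin conditions.

We add two complements. For countable unions of co-Büchi conditions, two states suffice from the *whole* positive region, even on countable arenas, provided Eve's action sets are finite (Theorem 8). No other Muller condition admits finite-memory strategies on the whole positive region of every finite arena (Proposition 9). When zero is replaced by an arbitrary strict threshold, finite-memory strategies in finite Rabin games can be reduced to three states, but not always to two (Theorem 11).

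Section 2 fixes the model and states the results on turn-based games that we use. Section 3 develops two tools, one for each player. Section 4 proves the memory bounds, and Section 5 lists some remaining questions.

## 2 Definitions

#### Notation

We write $\mathcal D(S)$ for the set of probability distributions on a countable set $S$.

#### Arenas and plays

An *arena* has a countable set $V$ of vertices and a partial colouring $\gamma:V\rightharpoonup\Gamma$, with $\Gamma$ finite. At a vertex $q$, Eve and Adam simultaneously choose actions $x\in X_q$ and $y\in Y_q$ from non-empty countable sets. The next vertex is drawn from $\delta(q,x,y)\in\mathcal D(V)$. Both players see the *history*, that is, the vertices and actions so far. We write $q_0q_1\dots$ for the vertices of a play. For $\xi\in\mathcal D(X_q)$ and $u:V\to[0,1]$, we put
$$E_{q,\xi,y}[u]=\sum_{x,q'}\xi(x)\,\delta(q,x,y)(q')\,u(q').$$

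An arena is *finite* if $V$ and all action sets are finite. It is *simple* if, at each vertex, one player has a single action.

A *trap* is a non-empty set $U\subseteq V$ with non-empty sets $Y'_q\subseteq Y_q$ such that $\delta(q,x,y)(U)=1$ for all $q\in U$, $x\in X_q$ and $y\in Y'_q$. A trap is itself an arena, in which only Adam has lost options.

#### Strategies and memory

An unrestricted strategy maps histories to distributions over actions. By Kuhn's theorem, hidden randomisation adds nothing to this class [Aum64]. Adam's strategies are always unrestricted.

**Definition 1.** A *general strategy $\sigma$ with memory $M$* for Eve consists of initial distributions $\sigma^{\mathtt i}(q)\in\mathcal D(M)$, a next-action function $\sigma^{\mathtt a}(q,m)\in\mathcal D(X_q)$, and an update function $\sigma^{\mathtt u}(q,m,x,y,q')\in\mathcal D(M)$.

Adam knows $\sigma$, but does not see the memory state. We say that $\sigma$ has *memory $k$* if $|M|\le k$, and is *memoryless* if $|M|=1$. A pair $(q,m)$ is a *configuration*.

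#### Winning conditions

Eve's winning condition is a prefix-independent Borel subset of $V^\omega$.

- The *Muller* condition $\mathcal F\subseteq\mathcal P(\Gamma)$ asks that the set of colours seen infinitely often belongs to $\mathcal F$. It is *non-trivial* if $\emptyset\ne\mathcal F\ne\mathcal P(\Gamma)$.
- A *Rabin* condition is given by finitely many pairs of vertex sets. It asks that, for some pair, the first set is visited finitely often and the second infinitely often. Parity conditions are a special case. On a finite arena, a Rabin condition is a Muller condition with $\Gamma=V$.
- The *co-Büchi* condition for $S\subseteq V$ asks that the token eventually stays in $S$. It is a *safety* condition if the vertices outside $S$ are absorbing.

#### Winning criteria

A strategy *exceeds $\lambda$* from $q$ if it wins from $q$ with probability strictly greater than $\lambda$ against each strategy of the opponent. It is *positive* if it exceeds $0$, and *almost-sure* if it wins with probability $1$ against each strategy of the opponent. Eve's *positive region* is the set of vertices from which she has an unrestricted positive strategy.

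#### Simple games

The *Zielonka tree* of $\mathcal F$ [Zie98] has nodes $e$ labelled by sets $C_e\subseteq\Gamma$, with $\Gamma$ at the root. A node is Eve's if its label is in $\mathcal F$, and Adam's otherwise. Its children are labelled by the maximal subsets of $C_e$ that belong to the other player. Define $r(e)$ as follows:

- at a leaf, $r(e)=1$;
- at an inner node of Adam, $r(e)$ is the maximum of $r$ over the children;
- at an inner node of Eve, $r(e)$ is the sum of $r$ over the children that are not leaves, plus $1$ if some child is a leaf.

The number $r_{\mathcal F}$ is the value at the root.

**Theorem 2 (known).** *In a finite simple game with Muller condition $\mathcal F$:*

1. *if one player has no almost-sure strategy from any vertex, the other has one from every vertex* [Cha07a, GH10];
2. *a player with an almost-sure strategy from a vertex has one with finite memory and no randomisation* [Cha07b];
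3. *if Eve has an almost-sure strategy from a vertex, she has a general one with memory $r_{\mathcal F}$* [Hor09, Theorem 4.2];
4. *for a Rabin condition, Eve has a deterministic memoryless strategy which is almost-sure from every vertex where she has an almost-sure strategy* [CdAH05].

## 3 Commitments and beliefs

### 3.1 One more memory state

In the snowball game, Eve waits or throws her only snowball, while Adam hides or runs. She wins if he hides for ever while she waits, or if she throws just as he runs. To keep a chance, she must make it credible at all times both that she is about to throw and that she never will.

The strategy of [CDH10] does this with a state $\mathtt{Chance}$, which plays every action, and a state $\mathtt{Sound}$, which plays carefully. The next lemma is an abstract form of this construction. Its layers follow [dAHK98, CDH10]. The idea of playing at random for a random time, and then committing for good, appears in [BGG09].

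**Definition 3.** A *$k$-nest* is a non-empty set $L$ of vertices, together with a general strategy with memory $\{1,\dots,k\}$, with the following property. From every vertex of $L$ and against every strategy of Adam, with positive probability the play stays in $L$ for ever and is won by Eve.

**Lemma 4.** *For every game and every $k\geq1$, there are a set $Z\subseteq V$ and a general strategy with memory $k+1$ such that:*

- *the strategy is positive from every vertex of $Z$;*
- *$V\setminus Z$ is empty, or is the vertex set of a trap with no $k$-nest.*

*Proof.* We define disjoint *layers* $L_\alpha$ by transfinite induction. Let $Z_\alpha=\bigcup_{\beta<\alpha}L_\beta$ and
$$Y^\alpha_q=\{y\in Y_q\mid \delta(q,x,y)(Z_\alpha)=0\text{ for all }x\in X_q\}.$$
If $Z_\alpha=V$, we stop. If $Y^\alpha_q$ is empty for some $q\notin Z_\alpha$, we put $L_\alpha=\{q\}$. Otherwise, $V\setminus Z_\alpha$ with the sets $Y^\alpha_q$ is a trap. We then let $L_\alpha$ be a $k$-nest of this trap, and stop if there is none. Let $Z$ be the union of all layers. The second item holds by construction.

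For each $q$, fix $\xi^\circ_q\in\mathcal D(X_q)$ with full support. Eve's memory is $\{\mathtt{Chance},1,\dots,k\}$.

- A *fresh draw* at $q$ selects $\mathtt{Chance}$ with probability $\frac12$. Otherwise it uses the initial distribution at $q$ of the strategy of the nest containing $q$.
- Eve makes a fresh draw at the start, and after each step played in $\mathtt{Chance}$.
- In $\mathtt{Chance}$, she plays $\xi^\circ_q$.
- In the other states, she plays and updates according to the strategy of the nest containing the current vertex.

Cases left undefined by these rules are settled arbitrarily.

We show by induction on $\alpha$ that this strategy is positive from each $q\in L_\alpha$. Fix a strategy $\tau$ for Adam.

Suppose first that, against the memoryless strategy $\xi^\circ$, he plays an action outside $Y^\alpha$ with positive probability before the token leaves $L_\alpha$. Then some history ending in $Z_\alpha$ has positive probability under $\xi^\circ$ and $\tau$. With positive probability, Eve produces this history while staying in $\mathtt{Chance}$, and she then makes a fresh draw. The induction hypothesis and prefix-independence apply.

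Suppose now that he does not. Then $L_\alpha$ is a nest. As $\xi^\circ$ has full support, $\tau$ agrees with a strategy of the corresponding trap until the token leaves $L_\alpha$, whatever Eve does. With probability $\frac12$, Eve follows the strategy of the nest from the start. She then stays in $L_\alpha$ and wins with positive probability. $\square$

For $k=1$, we call the second state $\mathtt{Sound}$. The memory then ignores the play: at each step it moves from $\mathtt{Chance}$ to $\mathtt{Sound}$ with probability $\frac12$, and it never moves back.

### 3.2 Playing against a hidden memory

To use Lemma 4, we must show that Eve is helpless in a trap without nests, although Adam cannot see her memory. In this subsection, the arena is finite and $\sigma$ is a general strategy with finite memory $M$.

A *belief* is a pair $z=(q,\mu)$ in the compact space $V\times\mathcal D(M)$. To play from $z$ is to start at $q$ with memory drawn from $\mu$. Eve's first action then has law $\xi_z=\sum_m\mu(m)\sigma^{\mathtt a}(q,m)$. If Adam plays $y$, he observes $(x,q')$ with probability $p(x,q')=\xi_z(x)\delta(q,x,y)(q')$. When this is positive, $q'$ and the conditional law of the new memory state form a belief $z_{x,y,q'}$, which we call a *$y$-successor* of $z$. A set of beliefs is *stable* if it contains all the successors of its elements.

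Let $f(z)$ be the infimum, over Adam's strategies, of the probability that $\sigma$ wins from $z$. At each vertex, $f$ is an infimum of functions $\mu\mapsto\sum_m\mu(m)c_m$ with $c_m\in[0,1]$, so it is continuous. Adam can play any action $y$ and continue almost optimally, so
$$f(z)\le\sum_{x,q'}p(x,q')\,f(z_{x,y,q'}).\tag{1}$$

In particular, if $\sigma$ is almost-sure from a belief, it is almost-sure from every configuration that can be reached from there with positive probability. The vertices of these configurations form an $|M|$-nest.

The next lemma uses the restart argument familiar from tail games [GH10].

**Lemma 5.** *Let $K$ be a compact stable set of beliefs. If $\sigma$ is positive from some $z_0\in K$, then $f(z)=1$ for some $z\in K$.*

*Proof.* Otherwise, by compactness, there is $c>0$ such that, from each $z\in K$, some strategy $\tau_z$ of Adam wins with probability at least $2c$. Adam follows $\tau_{z_0}$ until its conditional probability of winning, given the history, is at most $c$. He then starts a new attempt with $\tau_z$, where $z$ is the current belief, and so on.

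If an attempt is abandoned with probability $a$, then $2c\le ac+1-a$, so $a\le1-c$. Hence, almost surely, some attempt is never abandoned. By Lévy's zero-one law, Adam wins almost all the plays in which this happens. So $\sigma$ is not positive from $z_0$. $\square$

We now compare the concurrent game with a simple game in which Eve announces her distributions, as is done for finite-precision strategies in [Cha11]. An *offer* at $q$ is a pair $(\xi,B)$ with $\xi\in\mathcal D(X_q)$ and $B\subseteq Y_q$. Given a finite non-empty set of offers at each vertex, the *offer game* proceeds in rounds:

- Eve announces an offer $(\xi,B)$ at the current vertex $q$;
- if $B$ is empty, the token goes to a sink where Eve wins, and otherwise Adam picks $y\in B$;
- chance publicly draws $x$ from $\xi$, and the next vertex from $\delta(q,x,y)$.

Intermediate positions are uncoloured vertices, and the sink is present only if some $B$ is empty. The offer game of a Muller (resp. Rabin) game is thus a finite simple Muller (resp. Rabin) game. When applying Theorem 2(1), we may ignore intermediate positions, since each round ends in $V$ or in the sink.

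**Lemma 6.** *Consider a Muller condition, an offer game, and a compact set $K$ of beliefs. Suppose that each $z\in K$ is assigned an offer $o(z)=(\xi,B)$ available at its vertex, such that $\xi$ and $\xi_z$ have the same support, and all $y$-successors of $z$ with $y\in B$ are in $K$.*

*If Adam has an almost-sure strategy in the offer game from the vertex of some belief in $K$, then there is $z\in K$ with $f(z)=0$ whose offer has $B\neq\emptyset$.*

*Proof.* By Theorem 2(2), we may take Adam's strategy $\tau$ to be deterministic, with finite memory $N$. Let $\widehat K$ be the set of pairs $(z,n)\in K\times N$ such that $\tau$, started in $n$, is almost-sure from the vertex of $z$. This set is non-empty and compact, and the offers of its elements have $B\ne\emptyset$.

For $\theta=(z,n)\in\widehat K$, let $y_\theta$ be the answer of $\tau$ to $o(z)$. The *followers* of $\theta$ are the pairs $(z_{x,y_\theta,q'},n')$, where $n'$ is the memory of $\tau$ after the round $o(z),y_\theta,x,q'$. As the supports agree, these rounds have positive probability in the offer game, so the followers lie in $\widehat K$.

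By compactness and Zorn's lemma, $\widehat K$ has a minimal non-empty compact subset $K^*$ closed under followers. Let $I$ be the set of vertices that occur in $K^*$.

*Step 1: Eve loses the plays that visit exactly the vertices of $I$ infinitely often.* Project $K^*$ and its follower relation onto $V\times N$. This gives a finite graph $G$. The elements of $K^*$ whose projection is reachable from a given node of $G$ form a non-empty compact set closed under followers. By minimality this set is $K^*$, so $G$ is strongly connected.

In the offer game, let Eve track the memory of $\tau$. At a node $(q,n)$ of $G$, she picks uniformly among the offers of the elements of $K^*$ that project onto $(q,n)$. The result is a Markov chain with graph $G$. Almost surely, the vertices of $V$ that it visits infinitely often are those of $I$. Since $\tau$ is almost-sure, such plays are won by Adam.

*Step 2: Adam can travel within $I$ with arbitrarily small risk.* We return to the concurrent game against $\sigma$. Call $(q,S)$ a *type* if $S$ is the support of $\mu$ for some $((q,\mu),n)\in K^*$.

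Fix $t\in I$. An *errand to $t$* is a strategy for Adam with a rule for stopping at $t$. When he stops, he names a set $S$ such that $(t,S)$ is a type. The errand *succeeds* if he does stop, the token has stayed in $I$, and Eve's memory state at that moment is in $S$.

Let $g(z)$ be the supremum of the success probabilities from $z$. It is continuous for the same reason as $f$. For $\theta=(z,n)\in K^*$, Adam can begin with $y_\theta$, so
$$g(z)\ge\sum_{x,q'}p(x,q')\,g(z_{x,y_\theta,q'}).$$
The elements of $K^*$ at which $g$ is least therefore form a non-empty compact set closed under followers. By minimality, $g$ is constant on $K^*$. At an element with vertex $t$, stopping at once succeeds surely. Hence $g=1$ on $K^*$. This remains true for errands of at least one step, since Adam can play $y_\theta$ first.

Let $(q,S)$ be a type, witnessed by $\mu$, and let $\eta>0$. Take an errand of at least one step which fails from $(q,\mu)$ with probability at most $\eta\cdot\min_{m\in S}\mu(m)$. It fails with probability at most $\eta$ from *each* configuration $(q,m)$ with $m\in S$.

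*Step 3: chaining errands.* Fix $(z,n)\in K^*$ and $\varepsilon>0$. Let $t_1,t_2,\dots$ be a sequence in $I$ that contains each vertex of $I$ infinitely often. Adam runs errands to $t_1,t_2,\dots$ in turn. The first is chosen for the type of $z$, and each later one for the type he has just named. For the $j$-th, he takes $\eta=\varepsilon2^{-j}$.

If the earlier errands have succeeded, Eve's memory is in the named set, so the $j$-th fails with conditional probability at most $\varepsilon2^{-j}$. With probability at least $1-\varepsilon$ they all succeed, and Eve then loses by Step 1. Thus $f(z)=0$. $\square$

**Corollary 7.** *Consider a Muller condition and a compact stable set $K$ of beliefs. For each vertex $q$, let $\Xi_q\subseteq\mathcal D(X_q)$ be finite and non-empty, with an element of the same support as $\xi_z$ for each $z\in K$ at $q$. If $\sigma$ is positive from some belief of $K$, then Eve has an almost-sure strategy from some vertex of $V$ in the game with offers $(\xi,Y_q)$, $\xi\in\Xi_q$.*

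*Proof.* The set $K_1=\{z\in K\mid f(z)=1\}$ is compact. It is non-empty by Lemma 5, and stable by (1). If the conclusion fails, Adam has an almost-sure strategy from every vertex of the offer game, by Theorem 2(1). Lemma 6 then gives $z\in K_1$ with $f(z)=0$, a contradiction. $\square$

We can always let $K$ be the set of all beliefs, and $\Xi_q$ the set of uniform distributions on non-empty subsets of $X_q$. We call the resulting game the *uniform offer game*.

## 4 Memory bounds

### 4.1 Safety and co-Büchi games

The theorem of [CDH10] covers Eve's whole positive region. We first determine how far this form of the statement extends. In countable, finitely branching *simple* co-Büchi games, positive strategies need no memory [KMSW17]. One more state accounts for concurrency.

**Theorem 8.** *Consider a countable arena in which every $X_q$ is finite, with a countable union of co-Büchi conditions. Eve has a general strategy with memory $2$ which is positive from every vertex of her positive region. From every other vertex, Adam has an almost-sure strategy.*

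*Proof.* Apply Lemma 4 with $k=1$. It suffices to show that Adam wins almost surely from every vertex of a trap without $1$-nests. We work in such a trap.

Let $S$ be the set defining one of the co-Büchi conditions. Put $u_0=\mathbf 1_S$ and
$$u_{n+1}(q)=\mathbf 1_S(q)\cdot\max_{\xi\in\mathcal D(X_q)}\ \inf_y\ E_{q,\xi,y}[u_n].$$
The maximum exists, since an infimum of continuous functions is upper semicontinuous and $\mathcal D(X_q)$ is compact. The sequence $(u_n)$ decreases to a limit $u$.

For $q\in S$, let $\xi_n$ attain the maximum, and let $\xi_q$ be a limit point of $(\xi_n)$. For $j\le n$ and every $y$, we have $E_{q,\xi_n,y}[u_j]\ge u_{n+1}(q)\ge u(q)$. Letting $n$ and then $j$ tend to infinity gives $E_{q,\xi_q,y}[u]\ge u(q)$. For $q\notin S$, any $\xi_q$ satisfies this inequality.

Under the memoryless strategy $(\xi_q)$, the sequence $u(q_n)$ is thus a submartingale in $[0,1]$. By optional stopping, the token stays for ever in $\{u>0\}\subseteq S$ with probability at least $u(q_0)$. As there is no $1$-nest, $u=0$ everywhere.

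Since $X_q$ is finite, the minimax theorem applies to the one-step games defining $u_{n+1}$. By induction on $n$, for each $\varepsilon>0$, Adam has a strategy under which $q_0,\dots,q_n$ all lie in $S$ with probability at most $u_n(q_0)+\varepsilon$, whatever Eve does. As $u_n(q_0)\to0$, he can play from any vertex a finite, non-empty phase which visits $V\setminus S$ with probability at least $\frac12$.

Adam plays such phases in succession, devoting infinitely many to each of the countably many sets $S$. By the conditional Borel–Cantelli lemma, he almost surely visits the complement of each of them infinitely often. $\square$

The restriction on Eve's actions is needed. Suppose that, at a single safe vertex, her $i$-th action ($i\geq 1$) loses with probability $2^{-i}$ and loops otherwise. Playing the actions in order is positive, while a finite-memory strategy takes a risk bounded away from zero at every step.

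Among Muller conditions, nothing more can be covered. The obstacle is the repeated snowball game of [dAH00]; see [KMST24] for a related example against hidden memory.

**Proposition 9.** *A Muller condition $\mathcal F$ admits positive finite-memory general strategies from Eve's whole positive region, in all finite arenas, if and only if $\mathcal F$ is closed under subsets.*

*Proof.* If $\mathcal F$ is closed under subsets, it is a finite union of co-Büchi conditions, and Theorem 8 applies.

Otherwise, take $C\subset D$ with $C\notin\mathcal F$ and $D\in\mathcal F$. At an uncoloured vertex, Eve hides or runs, while Adam waits or throws. The pair $(\mathtt{run},\mathtt{throw})$ leads to a losing cycle that cannot be left. The pair $(\mathtt{hide},\mathtt{wait})$ leads back through a path with colour set $C$. The other two pairs lead back through a path with colour set $D$.

After $i$ passages through the latter path, let Eve run with probability $2^{-i-2}$. She is hit with probability at most $\frac12$, and otherwise almost surely sees $D$ infinitely often. So she has a positive strategy.

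In the uniform offer game, Adam throws whenever the offer includes $\mathtt{run}$, and waits otherwise. Almost surely, either Eve is hit or the set of colours seen infinitely often is $C$. By Corollary 7, no finite-memory general strategy is positive. $\square$

### 4.2 Muller games

For other conditions, the question is how much memory Eve needs when finite memory suffices. In simple games, the Zielonka tree gives tight bounds for deterministic strategies [DJW97] and for almost-sure general strategies [Hor09]. It also gives the answer here.

**Theorem 10.** *Let $\mathcal F$ be a Muller condition.*

1. *In every finite concurrent game with condition $\mathcal F$, Eve has a general strategy with memory $r_{\mathcal F}+1$ which is positive from every vertex where some finite-memory general strategy is positive. In finite Rabin games, and hence in finite parity games, memory $2$ suffices.*
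2. *If $\mathcal F$ is non-trivial, there are a finite arena and a vertex from which Eve has a positive finite-memory general strategy, but none with memory $r_{\mathcal F}$.*

*Proof of the upper bound.* Apply Lemma 4 with $k=r_{\mathcal F}$. Suppose that some finite-memory strategy is positive from a vertex outside $Z$. It is then positive in the trap on $V\setminus Z$. By Corollary 7 and Theorem 2(3), Eve has an almost-sure strategy $\rho$ with memory $r_{\mathcal F}$ from some vertex of this trap, in its uniform offer game.

She simulates $\rho$ in the trap with the same memory. In configuration $(q,m)$, she draws an offer according to $\rho$, and then an action $x$ from that offer. After seeing $y$ and $q'$, she draws her new memory state from the conditional law of the memory of $\rho$ at the end of a round, given $q,m,x,y,q'$.

A strategy of Adam in the trap is also a strategy in the offer game, one which ignores the offers. Against it, the configurations and actions have the same joint law in both games. So the simulation is almost-sure. By the remark after (1), the trap has an $r_{\mathcal F}$-nest, a contradiction.

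For Rabin conditions, take $k=1$ and use Theorem 2(4). $\square$

The lower bound places a snowball in front of a variant of Horn's arena [Hor09, Section 5]. The pointer strategy and the counting argument below are adapted from there.

*Proof of the lower bound.* We prune the Zielonka tree. Its new root $e_0$ is the old root if that is Eve's, and otherwise a child with the largest $r$. Below $e_0$, Eve's nodes keep all their children, and Adam's inner nodes keep one child with the largest $r$. Then $e_0$ is Eve's, pruning does not change $r$, and $r(e_0)=r_{\mathcal F}$.

*The arena.* At an uncoloured vertex $q_0$, Eve plays $\mathtt{throw}$ or names a branch $b$ of the pruned tree. Adam hides or runs.

| | $\mathtt{hide}$ | $\mathtt{run}$ |
|---|---|---|
| branch $b$ | vertex $b$ | $\otimes$ |
| $\mathtt{throw}$ | $\otimes$ | $\circledcirc$ |

Here $\circledcirc$ and $\otimes$ are cycles that cannot be left, respectively winning and losing for Eve.

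At the uncoloured vertex $b$, Adam picks a *reply* $(e,D)$, where $e$ is a node of Eve on $b$ and $D\subseteq C_e$. If $e$ is followed on $b$ by a node $d$, we require $D\not\subseteq C_d$. The token then returns to $q_0$ through a path with colour set $D$.

*Eve has a positive finite-memory strategy.* Let her keep, at each of her inner nodes, a pointer to a child. She names the branch that follows the pointers. After a reply $(e,D)$, she advances the pointer of $e$, if there is one, cyclically.

Suppose Adam always hides, and let $e$ be a node of least depth that occurs in infinitely many replies. Eventually all branches pass through $e$ and all replies are at or below $e$. The set of colours seen infinitely often is therefore contained in $C_e$. It is contained in no label of a child of $e$, because the pointer of $e$ keeps turning. So it belongs to $\mathcal F$.

Now let Eve toss a hidden coin at the start. On heads, she follows the pointers. On tails she does the same, except that she throws with probability $\frac12$ at each visit to $q_0$. If Adam almost surely hides for ever against heads, she wins on heads. Otherwise, she hits him with positive probability on tails.

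*Every such strategy has more than $r_{\mathcal F}$ states.* Let $\sigma$ be positive from $q_0$, with finite memory $M$. Some memory state throws at $q_0$ with positive probability, since otherwise Adam wins by running at once.

The strategy is still positive in the trap obtained by deleting $\mathtt{run}$ and $\circledcirc$. Let $M^*$ be the set of states $m$ such that $\sigma$ is almost-sure from $(q_0,m)$ in this trap. By Lemma 5 and the remark after (1), $M^*$ is non-empty, and a round from $q_0$ which starts in $M^*$ ends in $M^*$. No state of $M^*$ throws. It thus suffices to show $|M^*|\ge r_{\mathcal F}$, which is the case $e=e_0$ of the following claim.

*Claim.* Let $e$ be a node of Eve and $\emptyset\ne M'\subseteq M^*$. Suppose that the states of $M'$ only name branches through $e$, and that $M'$ is preserved by rounds whose reply is at or below $e$. Then $|M'|\ge r(e)$.

We use induction from the leaves, where the claim is trivial. Let $d$ be a child of $e$. The labels of siblings are incomparable, so $(e,C_d)$ is a legal reply to every branch that passes through $e$ and avoids $d$.

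Suppose that $d$ has a child $e'$. Let Adam reply $(e,C_d)$ to the branches that avoid $d$. To the others, he gives a uniformly random reply at or below $e'$. Eve's memory at $q_0$ then evolves as a Markov chain on $M'$, and all colours seen are in $C_d$. Let $M_d$ be a recurrent class of this chain.

If some state of $M_d$ could name a branch avoiding $d$, then from $M_d$ the set of colours seen infinitely often would almost surely be $C_d\notin\mathcal F$. This is impossible, as $M_d\subseteq M^*$. So $M_d$ satisfies the hypotheses of the claim for $e'$, and $|M_d|\ge r(e')=r(d)$. The sets $M_d$ are pairwise disjoint, since the states of $M_d$ only name branches through $d$.

Suppose that $d$ is a leaf. Some state of $M'$ names the branch ending in $d$ with positive probability, since otherwise Adam wins by always replying $(e,C_d)$. This state lies in none of the sets above. Adding up gives $|M'|\ge r(e)$. $\square$

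For Rabin conditions, the strategy of Theorem 10 can be taken to use only uniform distributions, and it observes only the current vertex.

### 4.3 Strict thresholds

Positive winning is the case $\lambda=0$ of exceeding a threshold. Asadi, Brice, and Henzinger study the critical case where $\lambda$ is the value of the game. They prove that, in a finite safety game, if some strategy exceeds the value, then so does one which initially tosses a hidden coin for each vertex to choose between two memoryless strategies [ABH26]. Storing these coins takes exponentially many memory states. We show that two states are enough.

Beyond safety, a third state may be needed, because Eve must still secure $\lambda$ when a commitment goes wrong. Consider the following game, played from a vertex $q$.

| | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $\mathtt s$ | $q$ | $q$ | $\mathtt{bad}$ |
| $\mathtt h$ | coin | $q$ | coin |
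| $\mathtt c$ | coin | $\mathtt{bad}$ | $\circledcirc$ |

The vertex $\mathtt{bad}$ leads back to $q$. A coin leads to one of the absorbing vertices $\circledcirc$ and $\otimes$, with equal probabilities. Eve's co-Büchi condition asks that the token eventually stays in $\{q,\circledcirc\}$.

**Theorem 11.** *In a finite concurrent Rabin game, if some finite-memory general strategy exceeds $\lambda$ from $q_0$, then so does one with memory $3$. Memory $2$ does not always suffice, even for co-Büchi conditions and $\lambda=\frac12$.*

*In a finite concurrent safety game, if any strategy exceeds $\lambda$ from $q_0$, then so does a general strategy with memory $2$.*

The use of tight actions against a distribution of maximal support in the proof follows [ABH26].

*Proof of the upper bounds.* Let $\sigma$ be a finite-memory strategy that exceeds $\lambda$, and let $z_0$ be its initial belief at $q_0$. With $f$ as in Section 3.2, put
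$$u(q)=\max_\mu f(q,\mu),\qquad K=\{(q,\mu)\mid f(q,\mu)=u(q)\}.$$
The set $K$ is compact and contains a belief at every vertex. We have $\lambda<1$ and $u(q_0)\ge f(z_0)\ge\lambda$.

Call $y$ *tight* for $\xi$ at $q$ if $E_{q,\xi,y}[u]=u(q)$. For $z=(q,\mu)\in K$, inequality (1) gives $E_{q,\xi_z,y}[u]\ge u(q)$ for all $y$. It also shows that, if $y$ is tight for $\xi_z$, all $y$-successors of $z$ are in $K$.

Among the distributions $\xi_z$ with $z\in K$ at $q$, choose one for each pair (support, set of tight actions) that occurs. Let $\Xi_q$ be the resulting finite set, and $\xi^\circ_q$ its average. An action is tight for $\xi^\circ_q$ exactly when it is tight for every element of $\Xi_q$. As long as Eve plays mixtures of elements of $\Xi_q$, the sequence $u(q_n)$ is a submartingale.

*Step 1: a fallback strategy.* For each $\xi\in\Xi_q$, make an offer $(\xi,B)$. If $u(q)>0$, let $B$ be the set of tight actions for $\xi$; if $u(q)=0$, let $B=\emptyset$. If Adam had an almost-sure strategy from some vertex of this offer game, Lemma 6 would give $(q,\mu)\in K$ with $f(q,\mu)=0<u(q)$, which is absurd. By Theorem 2(1) and (4), some choice $h(q)\in\Xi_q$ is therefore almost-sure for Eve from every vertex of the offer game.

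We claim that the memoryless strategy $h$ wins the concurrent game from each $q$ with probability at least $u(q)$. Each action that is not tight increases the expectation of $u$ by at least a fixed positive amount. So, almost surely, Adam's actions are eventually all tight.

For each $n$, consider the plays in which, from step $n$ on, his actions are tight and $u$ is positive. Eve wins almost all of them, since Adam could reproduce their tails in the offer game. She therefore wins almost all the plays on which $u$ never vanishes. By optional stopping, these have probability at least $u(q)$.

If $u(q_0)>\lambda$, the strategy $h$ exceeds $\lambda$. From now on, we assume $u(q_0)=\lambda$, so that $z_0\in K$.

*Step 2: layers.* We build disjoint layers $L_0,L_1,\ldots\subseteq\{u<1\}$. Let $Z_i=\bigcup_{j<i}L_j$. Let $Y^i_q$ be the set of actions that are tight for $\xi^\circ_q$ and cannot lead to $Z_i$ in one step against $\xi^\circ_q$. The layer $L_i$ is of one of two kinds:

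- a single vertex $q$ with $Y^i_q=\emptyset$;
- a *winning layer*: a non-empty set on which every $Y^i_q$ is non-empty, with a choice $s(q)\in\Xi_q$ that keeps the token in $L_i$ and is almost-sure from all of $L_i$ when Adam is restricted to $Y^i$.

We stop when no layer can be added. Let $Z$ be the union of the layers, and $Y'_q$ the final action sets. We claim that $q_0\in Z$.

Suppose not. Form a Rabin game $\mathcal G'$ by making the vertices of $Z\cup\{u=1\}$ absorbing and losing for Eve, and restricting Adam to the non-empty sets $Y'_q$ elsewhere. The set $K$, together with all beliefs at these absorbing vertices, is compact and stable in $\mathcal G'$.

If $\sigma$ were positive from $z_0$ in $\mathcal G'$, Corollary 7 would apply, with the sets $\Xi_q$ and with all uniform offers at the absorbing vertices. By Theorem 2(4), the vertices from which Eve wins that offer game almost surely would form a new winning layer. So some strategy $\tau$ of Adam wins almost surely against $\sigma$ in $\mathcal G'$.

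In the original game, let Adam follow $\tau$ up to the time $T$ of the first visit to $Z\cup\{u=1\}$. Until then the beliefs stay in $K$, so Eve's actions lie in the support of $\xi^\circ$. Hence $q_T\notin Z$ when $T$ is finite, and $u(q_{\min(n,T)})$ is a martingale. Eve wins with probability at most $\mathbb P(T<\infty)\le u(q_0)=\lambda$, a contradiction.

*Step 3: the strategy.* Eve has three memory states.

- At the start, and after each step played in $\mathtt{Chance}$, she draws $\mathtt{Chance}$ or $\mathtt{Sound}$ with equal probabilities.
- In $\mathtt{Chance}$, she plays $\xi^\circ_q$.
- In $\mathtt{Sound}$, at a vertex $q$ of a winning layer $L_i$, she plays $s(q)$. She stays in $\mathtt{Sound}$ if Adam's action is in $Y^i_q$, and moves to $\mathtt{Hold}$ otherwise. At any other vertex, she plays $h(q)$ and moves to $\mathtt{Hold}$.
- In $\mathtt{Hold}$, she plays $h$ for ever.

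From any configuration $(q,m)$, this strategy wins with probability at least $u(q)$. Indeed, let $T$ be the time at which the memory enters $\mathtt{Hold}$. If $T=\infty$, then almost surely the memory is eventually $\mathtt{Sound}$, the token stays in one winning layer, and Eve wins. By Step 1 and the submartingale property, her winning probability is at least
$$\mathbb P(T=\infty)+\mathbb E\big[u(q_T)\mathbf 1_{T<\infty}\big]\ \ge\ \lim_n\mathbb E\big[u(q_{\min(n,T)})\big]\ \ge\ u(q).\tag{2}$$

Call a pair $(q,\tau)$ *good* if the strategy, started with a draw at $q$, wins against $\tau$ with probability greater than $u(q)$. Condition on the draw and on the first step, and apply (2) to every continuation. This shows that $(q,\tau)$ is good in each of the following cases:

- (a) with positive probability, the first action of $\tau$ is not tight for $\xi^\circ_q$;
- (b) with positive probability, one step of $\xi^\circ_q$ against $\tau$ leads to a vertex and a residual strategy that form a good pair;
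- (c) starting in $\mathtt{Sound}$, Eve wins against $\tau$ with probability greater than $u(q)$.

We show by induction on $i$ that every pair $(q,\tau)$ with $q\in L_i$ is good. Suppose that, against $\xi^\circ$, Adam plays an action outside $Y^i$ with positive probability before the token leaves $L_i$. Such an action is not tight, or can lead to $Z_i$. Then (a) or the induction hypothesis, followed by repeated use of (b), shows that $(q,\tau)$ is good.

Otherwise, $L_i$ is a winning layer. The support of $s$ is contained in that of $\xi^\circ$, so Adam also keeps to $Y^i$ against $s$. Starting in $\mathtt{Sound}$, Eve then wins with probability $1>u(q)$, and (c) applies.

Since $q_0\in Z$ and $u(q_0)=\lambda$, the strategy exceeds $\lambda$.

*Safety.* In a safety game, $u$ vanishes on the unsafe vertices. The submartingale property alone then guarantees a winning probability of at least $u(q)$. Eve can therefore stay in $\mathtt{Sound}$ instead of moving to $\mathtt{Hold}$, and the rest of the proof is unchanged.

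The finite-memory hypothesis is automatic in this case. If some strategy exceeds $\lambda$, then $\lambda$ is at most the value. If it equals the value, the result of [ABH26] quoted above gives a finite-memory strategy that exceeds it. If it is smaller, a memoryless optimal strategy exceeds it; the strategy $(\xi_q)$ from the proof of Theorem 8, built in the whole arena, is one. $\square$

*Proof of the lower bound.* We use the game displayed before the theorem. Let Eve draw between $\mathtt{Chance}$ and $\mathtt{Sound}$ as in Step 3. She plays uniformly in $\mathtt{Chance}$, plays $\mathtt s$ in $\mathtt{Sound}$, and plays $\mathtt h$ in $\mathtt{Hold}$. She moves from $\mathtt{Sound}$ to $\mathtt{Hold}$ on seeing $y_3$.

Almost surely, $\mathtt{bad}$ is visited finitely often. So Eve exceeds $\frac12$ provided the coin is avoided with positive probability. If Adam may play $y_3$ against the constant action $\mathtt s$, then $\mathtt{Chance}$ may imitate $\mathtt s$ and meet his first $y_3$ with $\mathtt c$. If not, starting in $\mathtt{Sound}$ keeps the token at $q$ for ever.

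Suppose now that a strategy with two states exceeds $\frac12$. One state must play $\mathtt s$ surely at $q$, since otherwise the constant action $y_1$ leads almost surely to the coin. The other state, $m$, must play $\mathtt c$ with some probability $a>0$, since otherwise the constant action $y_3$ holds Eve to at most $\frac12$.

At each visit to $q$, let Adam compute the conditional probability $p$ that the memory state is $m$. If he has played $y_3$ exactly $j$ times so far, he plays $y_3$ when $p\le2^{-j-2}$, and $y_2$ otherwise. The probability that he ever plays $y_3$ against $m$ is at most $\frac12$.

Outside this event, the token stays in $\{q,\mathtt{bad}\}$ and every $y_3$ leads to $\mathtt{bad}$. So Eve loses if $y_3$ is played infinitely often. If it is played finitely often, then $p$ is eventually bounded away from zero, and each $y_2$ leads to $\mathtt{bad}$ with conditional probability $ap$. She then loses almost surely, by the conditional Borel–Cantelli lemma. Altogether she wins with probability at most $\frac12$, a contradiction. $\square$

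## 5 Discussion

The two states of [CDH10] have different roles. $\mathtt{Sound}$ stands for a strategy that wins a simple game, and its size grows with the winning condition as Horn's bound does. $\mathtt{Chance}$ keeps Eve's threats credible, and one state does this for every prefix-independent condition. In Rabin games, a strict threshold can call for a third state, to fall back on.

The construction is effective for finite Muller games. Each nest can be found by solving a uniform offer game, and there are at most $|V|$ layers. The set of vertices from which Eve has a positive finite-memory general strategy is therefore computable, and it depends only on the supports of the transition probabilities.

Two questions remain. We do not know the exact memory needed to exceed a threshold for an arbitrary Muller condition. Also, our strategies for general Muller conditions, and the three-state strategy of Theorem 11, update their memory using Adam's actions. We have not determined the corresponding bounds when Eve observes only the vertices.
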